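\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{thmnum}{Theorem}
\renewcommand{\thethmnum}{\Alph{thmnum}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Var}{Var}

\title[Instance-Optimal Sampling Bounds for CUR]{Instance-Optimal Sampling Bounds for Exact CUR Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{CUR Decomposition, Randomized Sampling, Column Subset Selection, Packing Entropy, Sharp Thresholds}
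\subjclass[2020]{15A23, 60C05, 68W20}

\begin{document}

\begin{abstract}
We determine how many randomly sampled columns and rows are needed for an exact CUR decomposition. For every matrix and every sampling distribution, the expected number is, up to universal constants, the sum of two deterministic quantities: a rank density and a packing entropy. When the entropy dominates, it gives the leading constant as well. Earlier guarantees, including those of Hamm and Huang, can overestimate this number by the logarithm of the rank and by powers of the condition number. We also find the dependence on the failure probability, and prove stability under perturbations of the sampling probabilities which may be adaptive and may make some of them zero. Applications are given to noisy matrices and to Subspace Clustering.
\end{abstract}

\maketitle

\section{Introduction}

A matrix of low rank is determined by a few of its own columns and rows. The CUR decomposition expresses this as a factorization $A=CU^\dagger R$, where $C$ consists of columns of $A$, $R$ of rows, and $U$ of the entries they share. The factors are pieces of the data, so they keep its sparsity and its meaning, which is a main reason for their use in data analysis \cite{DMPNAS}. For a large matrix, a cheap way to choose them is to draw indices at random, and one must then know how many draws are required.

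Hamm and Huang \cite{HH} studied this question for matrices of rank $k$. They proved that sampling by squared lengths gives an exact decomposition after $O(k\log k)$ draws, with a constant that depends on the condition number, and that the guarantee survives perturbations of the probabilities. The identity matrix shows that $k\log k$ cannot be improved in the worst case. A worst-case bound does not tell us what a given matrix needs, however. Two matrices with the same singular values, column lengths and leverage scores can need on the order of $k$ and of $k\log k$ draws, respectively.

In this article we replace the worst-case bound by a formula which is both necessary and sufficient for each matrix and each distribution. It shows that sampling can be slow for only two reasons. A set of columns of small total probability may be responsible for many dimensions, or there may be many substantially different sets of small probability which must all be visited.

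\section{Main Results}

Let $A$ have rank $k$, and draw columns independently from a distribution $p$. A \emph{cut} is a nonempty set $D$ consisting of the indices of all columns outside some subspace. Its \emph{mass} is $p(D)$, and its \emph{deficiency} $\Delta(D)$ is the rank lost by deleting these columns. A family $\F$ of cuts is an \emph{$\eps$-packing} if any two members overlap in at most a fraction $1-\eps$ of the larger mass. The two obstacles above are measured by
\[
\rho=\max_{D}\frac{\Delta(D)}{p(D)},\qquad
h_\eps=\max_{\F\text{ an $\eps$-packing}}\ \frac{\log|\F|}{\max_{D\in\F}p(D)}.
\]
Rows are treated in the same way. The next three statements are informal, and each points to its precise version.

\begin{thmnum}[Theorem \ref{THM:Order}]\label{THM:A}
For every matrix and all sampling distributions, $\Theta(\rho+h_{1/2})$ columns, and the corresponding number of rows, are necessary and sufficient to obtain $A=CU^\dagger R$ with probability $0.99$. The implied constants are universal.
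\end{thmnum}

The precise version covers every failure probability $\delta\le\frac12$. If $h_{1/2}=O(\rho)$, the answer is $\Theta(\rho)$, with no logarithm. In the opposite regime we obtain the exact asymptotics.

\begin{thmnum}[Theorem \ref{THM:Main} and Corollary \ref{COR:Sharp}]\label{THM:B}
For $0<\eps\le\frac12$, the expected number of draws until the sampled columns have rank $k$ is
\[
(1+O(\eps))\,h_\eps+O\big(\rho\,\eps^{-1}\log(1/\eps)\big).
\]
If $\rho=o(h_{1/2})$, there is a sharp threshold at $(1+o(1))h_\eps$, where $\eps=\sqrt{\rho/h_{1/2}}$.
\end{thmnum}

The stability theorem of \cite{HH} requires a lower bound on each perturbed probability. It is enough to control the masses of cuts.

\begin{thmnum}[Theorem \ref{THM:Stable}]\label{THM:C}
Suppose that, given the past, each draw lands in each unvisited cut $D$ with probability at least $\alpha p(D)$. Then the guarantees for $p$ remain valid with $1/\alpha$ times as many draws.
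\end{thmnum}

This lets us sample by the lengths of a noisy matrix, even if the noise erases columns (Corollary \ref{COR:Noise}). We also find the sampling order for well-spread data from a union of independent subspaces (Corollary \ref{COR:SC}).

\subsection{Prior Works}

Write $r$ for the stable rank of $A$ and $\kappa$ for its condition number. At a fixed success probability, the main theorem of \cite{HH}, their Theorem 4.2, uses $O(r\kappa^4\log(r\kappa^4))$ draws by squared lengths; it rests on \cite{RV}. Their Corollaries 6.4 and 6.2 give $O(r\kappa^2\log k)$ for squared lengths and $O(k\log k)$ for leverage scores. The matrix Chernoff inequality \cite{Tropp} yields these last two orders as well. Later work on uniform sampling \cite{CHHN} retains the logarithm, and the leverage score bound is still used for comparison in \cite{MC}.

Whether a random set of columns has full rank is also a question about matroids and about erasure decoding. In our notation, Karger's basis sampling theorem \cite{Karger} amounts to the bound $O(\rho\log k)$, which implies the orders above (Remark \ref{REM:Compare}). Polesskii \cite{Pol} gave attainable lower bounds for the probability of full rank. Since $\rho$ is an easy lower bound for the expected number of draws, that number was known to within a factor $\log k$. The theorem of Park and Pham \cite{PP} on general monotone properties also leaves a logarithmic gap. Theorem \ref{THM:A} closes the gap for the present problem.

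For binary codes, Samorodnitsky \cite{Sam} bounded the number of codewords of each weight in terms of performance on the erasure channel; see \cite{KH} for larger finite alphabets. This converse to the union bound is the closest precedent we know for our lower bound. In our setting, the number of cuts can be unbounded while the number of draws stays bounded, so counting must be replaced by packing. Generalized Hamming weights, which are used to study erasure thresholds in \cite{PSZ}, correspond to the least masses of cuts of each deficiency. Knowing their orders does not determine the answer either (Example \ref{EX:Three}).

Packing numbers of sets of small measure are a familiar tool for upper bounds in learning theory and for $\eps$-nets \cite{ZH,KZ}, and $h_\eps$ is a quantity of that kind. Our contribution is that for cuts a single relative scale suffices, and that the bound can be reversed for every instance. The proof of Theorem \ref{THM:C} uses Lindeberg's replacement method, and the variance estimate behind Corollary \ref{COR:Sharp} is an argument of Aldous \cite{Aldous}.

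\subsection{Layout}

Section \ref{SEC:Background} fixes notation and records basic facts about cuts. Theorems \ref{THM:A} and \ref{THM:B} are made precise in Section \ref{SEC:Sampling}, and Theorem \ref{THM:C} in Section \ref{SEC:Stability}. Section \ref{SEC:SC} treats unions of subspaces, and Section \ref{SEC:Summary} compares the bounds. The main proofs occupy Sections \ref{SEC:ProofMain}--\ref{SEC:ProofStable}.

\section{Background}\label{SEC:Background}

\subsection{Notations}

Throughout, $\K$ is $\mathbb R$ or $\mathbb C$, and $A\in\K^{m\times n}$ has rank $k\ge1$, columns $a_1,\dots,a_n$, and nonzero singular values $\sigma_1\ge\dots\ge\sigma_k$. We put $\kappa=\sigma_1/\sigma_k$, $r=\|A\|_F^2/\sigma_1^2$ and $[n]=\{1,\dots,n\}$. If $A=W_k\Sigma_kV_k^*$ is a compact SVD, the length and leverage score distributions are
\[
p_j^{\rm col}=\frac{\|a_j\|_2^2}{\|A\|_F^2},\qquad p_j^{\rm lev}=\frac{\|V_k(j,:)\|_2^2}{k}.
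\]
Logarithms are natural, and $\lesssim$, $\gtrsim$, $\asymp$ hide only universal constants.

\subsection{Characterization of CUR decompositions}

We use the following criterion, in which indices may be repeated.

\begin{theorem}[\cite{HHP}; see {\cite[Theorem 3.1]{HH}}]\label{THM:CUR}
For $C=A(:,J)$, $R=A(I,:)$ and $U=A(I,J)$,
\[
A=CU^\dagger R\iff\rank(U)=k\iff\rank(C)=\rank(R)=k.
\]
\end{theorem}

Let $\tau=\tau(A,p)$ be the number of independent draws from $p$ until the columns drawn have rank $k$. If $I$ consists of $d_1$ draws from $q$ and $J$ of $d_2$ draws from $p$, all independent, then
\begin{equation}\label{EQ:Product}
\Prob(A=CU^\dagger R)=\Prob\big(\tau(A^*,q)\le d_1\big)\,\Prob\big(\tau(A,p)\le d_2\big).
\end{equation}
It is therefore enough to study columns. We set
\[
T=\E\tau,\qquad d^*(\delta)=\min\{d\in\mathbb N:\Prob(\tau>d)\le\delta\}.
\]

\subsection{Cuts}

For $S\subset[n]$, let
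\[
M(S)=\big\{j\in[n]:a_j\notin\spn\{a_i:i\in S\}\big\}.
\]
A \emph{cut} is a nonempty set of this form, or equivalently a nonempty set $\{j:a_j\notin L\}$ with $L$ a subspace. Put $\Delta(D)=k-\rank A(:,[n]\setminus D)$. The following facts are immediate from the definitions.
\begin{enumerate}
\item[(F1)] $\Delta(M(S))=k-\rank A(:,S)$, and this is zero exactly when $M(S)=\emptyset$.
\item[(F2)] $M(S)$ shrinks as $S$ grows. Adding $j$ to $S$ raises the rank by one if $j\in M(S)$, and leaves it unchanged otherwise.
\item[(F3)] If $D$ is a cut and $S\cap D=\emptyset$, then $D\subset M(S)$.
\end{enumerate}

Call $p$ \emph{admissible} if $p(D)=\sum_{j\in D}p_j>0$ for every cut $D$. If $p$ is not admissible, then $\tau=\infty$ almost surely by (F3). For admissible $p$, define
\[
\lambda=\min_{D\text{ cut}}p(D),\qquad \rho=\max_{D\text{ cut}}\frac{\Delta(D)}{p(D)}.
\]
Every cut has deficiency at least one, and $M(\emptyset)$ has deficiency $k$. Hence
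\begin{equation}\label{EQ:Trivial}
\rho\ge1/\lambda\qquad\text{and}\qquad\rho\ge k.
\end{equation}
Two cuts are \emph{$\eps$-close} if
\[
p(D\cap D')>(1-\eps)\max\{p(D),p(D')\}.
\]
An \emph{$\eps$-packing} is a nonempty family of cuts in which no two distinct members are $\eps$-close. The \emph{packing entropy} $h_\eps$ is the maximum of $\log|\F|/\max_{D\in\F}p(D)$ over all $\eps$-packings $\F$. It can only increase as $\eps$ decreases.

\section{Column and Row Sampling}\label{SEC:Sampling}

\subsection{Matching Upper and Lower Bounds}

The following is our main theorem. It is proved in Section \ref{SEC:ProofMain}.

\begin{theorem}\label{THM:Main}
Let $p$ be admissible for $A$, let $0<\eps\le\frac12$, and put $c_\eps=\frac{18}{\eps}\log\frac9\eps$.
\begin{enumerate}[(i)]
\item For $\delta\in(0,1)$, we have $\Prob(\tau>d)\le\delta$ for every integer
\[
d\ge N_\eps(A,p,\delta):=(1+4\eps)\left(h_\eps+c_\eps\rho+\frac{\log(1/\delta)}{\lambda}\right).
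\]
Consequently, if $q$ is admissible for $A^*$, then independently drawing at least $N_\eps(A^*,q,\delta)$ rows from $q$ and at least $N_\eps(A,p,\delta)$ columns from $p$ gives $\rank(U)=k$ and $A=CU^\dagger R$ with probability at least $(1-\delta)^2$.
\item The expected number of draws satisfies
\[
\max\left\{\rho,\ \frac{h_\eps-5\rho/\eps}{1+\eps}\right\}\le T\le(1+4\eps)\big(h_\eps+(c_\eps+1)\rho\big).
\]
\end{enumerate}
\end{theorem}

Fixing $\eps$ leads to the order of the sample size at every confidence level, and letting $\eps$ tend to zero gives the leading constant. Both deductions are in Section \ref{SEC:ProofOrder}. We have not optimized the numerical constants.

\begin{theorem}\label{THM:Order}
Let $p$ be admissible for $A$ and let $0<\delta\le\frac12$. Put $\Lambda=\log\delta/\log(1-\lambda)$, with $\Lambda=0$ if $\lambda=1$. Then
\[
\max\left\{\frac\rho2,\ \frac{h_{1/2}}{23},\ \Lambda\right\}\le d^*(\delta)\le314\rho+3h_{1/2}+5\Lambda.
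\]
In particular, $d^*(\delta)\asymp\rho+h_{1/2}+\Lambda$.
\end{theorem}

By \eqref{EQ:Product}, an exact CUR decomposition with probability $1-\delta$ requires this lower bound for the columns and its counterpart for the rows.

\begin{corollary}\label{COR:Sharp}
Consider a sequence of matrices and admissible distributions along which $h_{1/2}/\rho\to\infty$, and put $\eps=\sqrt{\rho/h_{1/2}}$. Then
\[
T=\big(1+O(\eps\log(1/\eps))\big)h_\eps\qquad\text{and}\qquad\frac{\tau}{h_\eps}\to1\ \text{ in probability}.
\]
\end{corollary}

\subsection{Comparison with Spectral Bounds}

The next lemma links cuts to singular values. We allow a noise term for later use.

\begin{lemma}\label{LEM:Spectral}
Let $\widetilde A=A+E$ with $\|E\|_2<\sigma_k$. Every cut $D$ of $A$ satisfies
\[
\|\widetilde A(:,D)\|_F^2\ge\Delta(D)\,(\sigma_k-\|E\|_2)^2.
\]
In particular, $\rho\le r\kappa^2$ for $p^{\rm col}$, and $\rho=k$ for $p^{\rm lev}$.
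\end{lemma}

\begin{proof}
Choose $\Delta(D)$ orthonormal vectors in the range of $A$ which are orthogonal to all $a_j$ with $j\notin D$. For each such vector $u$, the row $u^*A$ vanishes off $D$ and has norm at least $\sigma_k$. Thus $\|u^*\widetilde A(:,D)\|_2\ge\sigma_k-\|E\|_2$, and summing the squares proves the inequality. With $E=0$ it gives $\rho\le\|A\|_F^2/\sigma_k^2=r\kappa^2$ for $p^{\rm col}$. For $p^{\rm lev}$, apply this to $V_k^*$, which has the same cuts and deficiencies as $A$, and use \eqref{EQ:Trivial}.
\end{proof}

\begin{remark}\label{REM:Compare}
When the sample has rank $k-i$, the next draw raises the rank with probability at least $i/\rho$. This gives the classical estimate $T\le\rho\log(ek)$. Theorem \ref{THM:Main}(ii) then shows that $h_{1/2}\lesssim\rho\log(ek)$, and so
\begin{equation}\label{EQ:Classical}
N_{1/2}(A,p,\delta)\lesssim\rho\log(ek/\delta).
\end{equation}
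By Lemma \ref{LEM:Spectral}, our sample size is thus never of larger order than $r\kappa^2\log(ek/\delta)$ for lengths or $k\log(ek/\delta)$ for leverage scores.
\end{remark}

\begin{example}\label{EX:Three}
In each of the following, $k\ge2$ and the columns have unit length, so $p=p^{\rm col}$ is uniform.

(a) Let $A=[I_k\ I_k\ I_k\ I_k]$. Cuts correspond to nonempty subsets of $[k]$, and a subset of size $b$ has mass $b/k$ and deficiency $b$. There are at most $k^b$ nonempty subsets of size at most $b$, and the singletons form a packing. Hence $\rho=k$ and $h_\eps=k\log k$. Corollary \ref{COR:Sharp} returns the coupon collector threshold with its correct constant.

(b) Let $A$ consist of the first $k$ rows of the $4k\times4k$ Fourier matrix, scaled to have unit columns. Its singular values and leverage scores are the same as in (a). Any $k$ columns are independent, so every cut has mass greater than $\frac34$, and any two cuts are $\frac12$-close. Thus $h_{1/2}=0$, $\rho\le4k/3$ and $T\asymp k$. The same argument applies to any $4k$ unit vectors in general position in $\K^k$, however large $\kappa$ is.

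(c) Let $A$ have $k$ blocks of $N\ge4k$ columns each. Block $i$ lies in $\spn\{e_1,\dots,e_i\}$, and any $i$ of its columns are independent. Given a cut $D=\{j:a_j\notin L\}$, let $i$ be the least index with $e_i\notin L$, and put $b=k-i+1$. Then $D$ lies in the last $b$ blocks and contains more than three quarters of each. So $\Delta(D)\le b$ and $\frac{3b}{4k}<p(D)\le\frac bk$, and cuts with the same $b$ are $\frac12$-close. A $\frac12$-packing with largest mass $x$ therefore has at most $4kx/3$ members. It follows that $\rho\le4k/3$, $h_{1/2}\le k$ and $T\asymp k$.

In (c), the least mass of a cut of each deficiency agrees with that in (a) to within a factor $\frac43$, yet there is no logarithm. Moreover, the number of cuts tends to infinity with $N$, so the union bound over all cuts is arbitrarily far from the truth.
\end{example}

\section{Stability of Sampling}\label{SEC:Stability}

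\subsection{Perturbed Probabilities}

The draws in the next theorem need not be independent or identically distributed. The proof is in Section \ref{SEC:ProofStable}.

\begin{theorem}\label{THM:Stable}
Let $p$ be admissible for $A$, let $\alpha\in(0,1]$, and let $j_1,\dots,j_d$ be random indices in $[n]$. Suppose that, almost surely,
\[
\Prob(j_i\in D\mid j_1,\dots,j_{i-1})\ge\alpha\,p(D)
\]
for every $i$ and every cut $D$ of deficiency one containing none of $j_1,\dots,j_{i-1}$. Then $C=[a_{j_1}\cdots a_{j_d}]$ satisfies
\[
\Prob(\rank(C)=k)\ge\Prob(\tau(A,p)\le B),
\]
where $B$ is binomial with parameters $d$ and $\alpha$, independent of $\tau$. Furthermore, for $0<\eps\le\frac12$ and $\delta\in(0,1)$, this probability is at least $1-\delta$ if $d\ge\alpha^{-1}N_\eps(A,p,\delta)$.
\end{theorem}

If the rows are drawn independently of the columns under the corresponding hypotheses, then $A=CU^\dagger R$ with probability at least $(1-\delta)^2$.

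\begin{remark}
The comparison is an equality when $A$ has a zero column and each draw independently follows $p$ with probability $\alpha$ and picks that column otherwise. Successive sampling from $p$ without replacement satisfies the hypothesis with $\alpha=1$.
\end{remark}

\subsection{Noisy Matrices}

Suppose that the probabilities are computed from $\widetilde A=A+E$, while $C$, $U$ and $R$ are still submatrices of $A$. Corollary 5.9 of \cite{HH} depends on the relative noise in each single column, and excludes noise which erases a nonzero column. Neither restriction is needed.

\begin{corollary}\label{COR:Noise}
Draw $d$ columns independently from $\widetilde p_j=\|\widetilde A(:,j)\|_2^2/\|\widetilde A\|_F^2$. Then $\rank(C)=k$ with probability at least $1-\delta$ in each of the following cases:
\begin{enumerate}[(i)]
\item $\|E\|_F\le\theta\sigma_k$ with $\theta<1$, and $d\ge\big(\frac{1+\theta}{1-\theta}\big)^2N_\eps(A,p^{\rm col},\delta)$ for some $0<\eps\le\frac12$;
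\item $\|E\|_2<\sigma_k$, and $d\ge c\,\|\widetilde A\|_F^2(\sigma_k-\|E\|_2)^{-2}\log(ek/\delta)$, where $c$ is a universal constant.
\end{enumerate}
The same holds for rows.
\end{corollary}

\begin{proof}
(i) By Lemma \ref{LEM:Spectral}, $\|A(:,D)\|_F\ge\sigma_k$ for every cut $D$. Therefore $\|\widetilde A(:,D)\|_F\ge(1-\theta)\|A(:,D)\|_F$, while $\|\widetilde A\|_F\le(1+\theta)\|A\|_F$. Apply Theorem \ref{THM:Stable} with $\alpha=(1-\theta)^2/(1+\theta)^2$.

(ii) By Lemma \ref{LEM:Spectral}, $\widetilde p$ is admissible for $A$, with $\rho\le\|\widetilde A\|_F^2(\sigma_k-\|E\|_2)^{-2}$. Apply Theorem \ref{THM:Main}(i) and \eqref{EQ:Classical}.
\end{proof}

The noise level $\sigma_k$ is best possible in both parts. If $A$ is diagonal with $k\ge2$ and $E$ cancels a diagonal entry of modulus $\sigma_k$, then a necessary column is never drawn.

\section{Sampling for Subspace Clustering}\label{SEC:SC}

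For generic data from independent subspaces, any exact CUR decomposition reveals the clusters \cite{AHKS}. This was combined with length sampling in \cite[Corollary 7.2]{HH}. Here we compute how many columns such a decomposition takes.

Partition $[n]$ into clusters $J_1,\dots,J_\ell$, and let $L_i\ne\{0\}$ be the span of the columns in $J_i$. Put $\mu_i=p(J_i)$, and order the clusters so that $0<\mu_1\le\dots\le\mu_\ell$. Call the data \emph{well spread} if, for each $i$, the columns of $J_i$ lying in any one proper subspace of $L_i$ have mass at most $\mu_i/4$. For uniform $p$, this holds if $|J_i|\ge4\dim L_i$ and any $\dim L_i$ columns of $J_i$ are independent.

\begin{corollary}\label{COR:SC}
Let the data be well spread and let $0<\delta\le\frac12$. For any arrangement of the subspaces,
\[
d^*(\delta)\lesssim\rho+\max_{i}\frac{\log(i/\delta)}{\mu_i}.
\]
If $\ell\ge2$ and the subspaces are independent, that is, $\sum_i\dim L_i=k$, then
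\[
d^*(\delta)\asymp\max_i\frac{\dim L_i+\log(i/\delta)}{\mu_i}.
\]
\end{corollary}

\begin{proof}
Define the type of a cut $D$ to be $Q=\{i:D\cap J_i\ne\emptyset\}$, and write $\mu(Q)=\sum_{i\in Q}\mu_i$. The hypothesis gives $p(D\cap J_i)\ge\frac34\mu_i$ for $i\in Q$. Thus $p(D)\ge\frac34\mu(Q)$, so $p$ is admissible and $\lambda\ge\frac34\mu_1$. If $D'$ has the same type and $p(D')\le p(D)$, then
\[
p(D\cap D')\ge p(D)-\tfrac14\mu(Q)\ge\tfrac23p(D).
\]
So the members of a $\frac12$-packing $\F$ have distinct types. Let $x$ be the largest mass in $\F$ and let $g=\max_i\log(i+1)/\mu_i$. Then
\[
|\F|\le\sum_{Q\ne\emptyset}e^{2g(4x/3-\mu(Q))}\le e^{8gx/3}\Big(\prod_{i\ge1}\big(1+(i+1)^{-2}\big)-1\Big)\le e^{8gx/3},
\]
because $\pi^2/6-1<\log2$. Hence $h_{1/2}\le8g/3$. Since $\Lambda\le\log(1/\delta)/\lambda$, Theorem \ref{THM:Order} gives the first claim.

Next, $\Delta(D)\le\sum_{i\in Q}\dim L_i$, so $\rho\le\frac43\max_i\dim L_i/\mu_i$. This proves the upper bound in the second claim. Under independence, the nonzero columns of $J_i$ form a cut of deficiency $\dim L_i$ and mass at most $\mu_i$, and these cuts are disjoint. Thus $\rho\ge\dim L_i/\mu_i$ and $h_{1/2}\ge\log(i)/\mu_i$ for each $i$. Also $\lambda\le\mu_1\le\frac12$, so $\Lambda\gtrsim\log(1/\delta)/\mu_1$. The lower bound now follows from Theorem \ref{THM:Order}.
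\end{proof}

For length sampling and clusters of equal mass, the first bound is $O(r\kappa^2+\ell\log(\ell/\delta))$, so the logarithm no longer multiplies $r\kappa^2$. If the subspaces are also independent and of equal dimension, the exact order is $k+\ell\log(\ell/\delta)$, whatever the angles between them.

\section{Summary of Complexities}\label{SEC:Summary}

Table \ref{TAB} lists the number of columns at a fixed success probability, for $k\ge2$. Constant factors are omitted except in the last line, where $\eps=\sqrt{\rho/h_{1/2}}$.

\begin{table}[h]
\small
\begin{tabular}{|c|c|c|c|}
\hline
Sampling & \# Cols & Tight for each matrix & Ref\\ \hline
$p^{\rm col}$ & $r\kappa^4\log(r\kappa^4)$ & no & \cite[Thm 4.2]{HH}\\ \hline
$p^{\rm col}$ & $r\kappa^2\log k$ & no & \cite[Cor 6.4]{HH}\\ \hline
$p^{\rm lev}$ & $k\log k$ & no & \cite[Cor 6.2]{HH}\\ \hline
any $p$ & $\rho\log k$ & no & \cite{Karger}\\ \hline
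any $p$ & $\rho+h_{1/2}$ & up to constants & Thm \ref{THM:Order}\\ \hline
$\rho=o(h_{1/2})$ & $(1+o(1))h_\eps$ & asymptotically & Cor \ref{COR:Sharp}\\ \hline
\end{tabular}
\medskip
\caption{Sample sizes for exact CUR decompositions.}\label{TAB}
\end{table}

Our results sharpen the analysis of sampling and leave the algorithm unchanged. We do not give an efficient method for computing $h_\eps$ in general, and when $h_{1/2}=O(\rho)$ we determine the order of the sample size but not its leading constant.

\section{Proof of Theorem \ref{THM:Main}}\label{SEC:ProofMain}

Let the draws occur at the jumps of an independent Poisson process of rate one. The indices $j$ then arrive according to independent Poisson processes of rates $p_j$. Let $S_t$ be the set of indices drawn by time $t$, and let $\hat\tau$ be the time of draw number $\tau$. Then $\E\hat\tau=T\le k/\lambda<\infty$. A Poisson variable with integer mean $d$ is at most $d$ with probability at least $\frac12$ (see \cite{Choi}), so
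\begin{equation}\label{EQ:DePoisson}
\Prob(\tau>d)\le2\,\Prob(\hat\tau>d),\qquad d\in\mathbb N.
\end{equation}

Put $M_t=M(S_t)$, so that $\hat\tau>t$ exactly when $M_t\ne\emptyset$. For a cut $D$, put
\[
M_t^D=M(S_t\setminus D).
\]
By (F3), $M_t^D$ is a cut containing $D$. Both halves of the proof use the following observation.
\begin{enumerate}
\item[(F4)] The event $\{S_t\cap D=\emptyset\}$ has probability $e^{-tp(D)}$ and is independent of $M_t^D$. On this event, $M_t=M_t^D$.
\end{enumerate}

\subsection{The Upper Bounds}

We first bound the chance that $M_t$ contains most of a fixed cut, in terms of a small power of an exponential moment of $p(M_t)$. Summing over a packing will then bound this moment in terms of itself.

\begin{lemma}\label{LEM:Local}
Let $t>0$ and $\eta\in(0,1)$, and set
\[
\gamma=\frac\rho\eta\log\frac1\eta,\qquad G=\E\big[e^{\gamma p(M_t)}\mathbf 1_{\{M_t\ne\emptyset\}}\big].
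\]
For every cut $D$ of mass $w$,
\[
\Prob\big(p(M_t\cap D)>(1-\eps)w\big)\le G^\eta\,e^{-(1-\eps-2\eta)tw}.
\]
\end{lemma}

\begin{proof}
Condition on $S=S_t\setminus D$, and reveal the arrivals in $D$, which are independent of $S$, in order of time. For $0\le s\le t$, let
\[
S_s'=S\cup(S_s\cap D),\quad Y_s=\rank A(:,S_s')-\rank A(:,S),\quad v_s=p(M(S_s')\cap D).
\]
Then $S_s'$ is a finite Markov chain. By (F2), $Y_s$ increases by one at rate $v_s$, and $v_s$ is nonincreasing. The drift of $\eta^{Y_s}$ is $-(1-\eta)v_s\eta^{Y_s}$, so
\[
Z_s=\eta^{Y_s}\exp\Big((1-\eta)\int_0^sv_u\,du\Big)
\]
is a martingale with mean one.

By (F1), $Y_t\le\Delta(M_t^D)\le\rho\,p(M_t^D)$, and hence $\eta^{Y_t}\ge e^{-\eta\gamma p(M_t^D)}$. Since $S_t'=S_t$, on the event in the statement we have $v_s>(1-\eps)w$ for all $s\le t$. Markov's inequality for $Z_t$ therefore gives
\begin{equation}\label{EQ:Conditional}
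\Prob\big(p(M_t\cap D)>(1-\eps)w\mid S\big)\le e^{\eta\gamma p(M_t^D)}\,e^{-(1-\eta)(1-\eps)tw}.
\end{equation}
By (F4), $G\ge e^{-tw}\,\E e^{\gamma p(M_t^D)}$. Jensen's inequality now yields
\[
\E e^{\eta\gamma p(M_t^D)}\le\big(\E e^{\gamma p(M_t^D)}\big)^\eta\le e^{\eta tw}G^\eta.
\]
Take expectations in \eqref{EQ:Conditional} and use $(1-\eta)(1-\eps)-\eta\ge1-\eps-2\eta$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{THM:Main}]
Take $\eta=\eps/9$, so that $2\gamma=c_\eps\rho$. Fix $y>0$ and set
\[
t=(1+4\eps)(h_\eps+2\gamma+y),\qquad\beta=(1-\eps-2\eta)t-2\gamma.
\]
Let $\F$ be an $\eps$-packing which is maximal under inclusion. Every cut $M$ is $\eps$-close to some $D\in\F$, and then
\[
p(M\cap D)>(1-\eps)p(D)\qquad\text{and}\qquad p(M)<\frac{p(D)}{1-\eps}\le2p(D).
\]
Applying this to $M_t$ and using Lemma \ref{LEM:Local}, we obtain
\begin{equation}\label{EQ:Self}
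G\le\sum_{D\in\F}e^{2\gamma p(D)}\,\Prob\big(p(M_t\cap D)>(1-\eps)p(D)\big)\le G^\eta\sum_{D\in\F}e^{-\beta p(D)}.
\end{equation}

For $\eps\le\frac12$ we have $(1-\frac43\eps)(1+4\eps)\ge1$, so
\[
(1-\eta)\beta\ge(1-\eps-3\eta)t-2\gamma\ge h_\eps+y.
\]
Thus $\beta>0$ and $\beta-h_\eps\ge\eta\beta+y$. Let $n(x)$ count the members of $\F$ of mass at most $x$. Then $n(x)=0$ for $x<\lambda$. Also $n(x)\le e^{h_\eps x}$, because every nonempty subfamily of $\F$ is an $\eps$-packing. Hence
\[
\sum_{D\in\F}e^{-\beta p(D)}=\int_\lambda^\infty\beta e^{-\beta x}n(x)\,dx\le\frac{\beta}{\beta-h_\eps}e^{-(\beta-h_\eps)\lambda}\le\frac{e^{-y\lambda}}{\eta}.
\]
Since $0<G<\infty$, \eqref{EQ:Self} gives $G\le(\eta^{-1}e^{-y\lambda})^{1/(1-\eta)}\le\eta^{-2}e^{-y\lambda}$.

A nonempty $M_t$ has mass at least $\lambda$, and $e^{-\gamma\lambda}\le\eta^{1/\eta}$ by \eqref{EQ:Trivial}. As $\eta\le\frac1{18}$, we conclude that
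\begin{equation}\label{EQ:Tail}
\Prob\big(\hat\tau>(1+4\eps)(h_\eps+c_\eps\rho+y)\big)\le e^{-\gamma\lambda}G\le\tfrac12e^{-y\lambda}.
\end{equation}
Part (i) follows from \eqref{EQ:Tail} with $y=\log(1/\delta)/\lambda$, together with \eqref{EQ:DePoisson}, \eqref{EQ:Product} and Theorem \ref{THM:CUR}. Integrating \eqref{EQ:Tail} over $y$ and using $1/\lambda\le\rho$ gives the upper bound in (ii).
\end{proof}

\subsection{The Lower Bounds}

The next lemma shows that shortly after time $T$, a sample which avoids a cut $D$ has a fair chance of spanning nearly everything else. The sample then identifies $D$ among the members of a packing, which makes the corresponding events disjoint.

\begin{lemma}\label{LEM:Isolate}
We have $T\ge\rho$. Moreover, if
\[
t_0=T+\rho\log(T/\rho)+2\rho/\eps+\rho,
\]
then every cut $D$ satisfies $\Prob\big(p(M_{t_0}^D)<(1+\eps)p(D)\big)\ge\rho/t_0$.
\end{lemma}

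\begin{proof}
Fix a cut $D$ of mass $w$, and put
\[
\Delta_t=\Delta(M_t^D),\qquad x_t=p(M_t^D\setminus D)=p(M_t^D)-w.
\]
Both are nonincreasing in $t$. By (F1) and (F2), $\Delta_t$ drops by one at rate $x_t$. By the definition of $\rho$,
\begin{equation}\label{EQ:Drift}
x_t\ge\Delta_t/\rho-w.
\end{equation}

The first $\tau$ draws have rank $k$, and discarding a draw lowers the rank by at most one. So $\Delta_{\hat\tau}$ is at most the number of these draws that lie in $D$. Wald's identity gives $\E\Delta_{\hat\tau}\le wT$. Since $\Delta_{\hat\tau}\ge\Delta(D)$ and $D$ is arbitrary, $T\ge\rho$.

Let $f(s)=\E\Delta_{\hat\tau+s}$. By the strong Markov property of $S_t$ and \eqref{EQ:Drift},
\[
f'(s)=-\E x_{\hat\tau+s}\le w-f(s)/\rho,\qquad f(0)\le wT.
\]
Therefore $f(s)\le\rho w+wTe^{-s/\rho}$. At $s_0=\rho\log(T/\rho)$ this gives $f(s_0)\le2\rho w$.

Let $\zeta=\inf\{t:x_t<\eps w\}$. Since $x_t\ge\eps w$ before time $\zeta$,
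\[
\eps w\,\E(\zeta-\hat\tau-s_0)_+\le\int_{s_0}^\infty\E x_{\hat\tau+s}\,ds\le f(s_0)\le2\rho w.
\]
Hence $\E\zeta\le T+s_0+2\rho/\eps=t_0-\rho$. Markov's inequality gives $\Prob(\zeta<t_0)\ge\rho/t_0$, and on this event $x_{t_0}<\eps w$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{THM:Main}]
The bound $T\ge\rho$ is part of Lemma \ref{LEM:Isolate}. Let $\F$ be an $\eps$-packing with largest mass $x$. For $D\in\F$, consider the event
\[
\mathcal E_D=\big\{S_{t_0}\cap D=\emptyset,\ \ p(M_{t_0})<(1+\eps)p(D)\big\}.
\]
By (F4) and Lemma \ref{LEM:Isolate}, $\Prob(\mathcal E_D)\ge e^{-t_0x}\rho/t_0$.

These events are pairwise disjoint. Indeed, suppose that $\mathcal E_D$ and $\mathcal E_{D'}$ both occur, with $p(D)\le p(D')$. Then $D\cup D'\subset M_{t_0}$ by (F3), so
\[
p(D\cap D')\ge p(D)+p(D')-p(M_{t_0})>p(D')-\eps p(D)\ge(1-\eps)p(D').
\]
Thus $D$ and $D'$ are $\eps$-close, which forces $D=D'$.

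It follows that $|\F|\le(t_0/\rho)e^{t_0x}$. Since $1/x\le1/\lambda\le\rho$ and $\F$ is arbitrary,
\[
h_\eps\le t_0+\rho\log(t_0/\rho).
\]
Write $z=T/\rho\ge1$. Then $t_0/\rho=z+\log z+1+2/\eps\le3z/\eps$, and $1+\log(3/\eps)\le2/\eps$ for $\eps\le\frac12$. Consequently
\[
h_\eps/\rho\le z+2\log z+4/\eps.
\]
Finally, $2\log u\le u$ for $u>0$, so $2\log z=2\log(\eps z)+2\log(1/\eps)\le\eps z+1/\eps$. We obtain $h_\eps\le(1+\eps)T+5\rho/\eps$, as required.
\end{proof}

\section{Proofs of Theorem \ref{THM:Order} and Corollary \ref{COR:Sharp}}\label{SEC:ProofOrder}

\begin{proof}[Proof of Theorem \ref{THM:Order}]
Split the draws into blocks of length $d^*(\delta)$. Each block independently has rank $k$ with probability at least $\frac12$, so $T\le2d^*(\delta)$. Theorem \ref{THM:Main}(ii) gives $\rho\le T$ and $h_{1/2}\le\frac32T+10\rho\le\frac{23}2T$. Also, $d$ draws avoid a given cut of mass $\lambda$ with probability $(1-\lambda)^d$, so $d^*(\delta)\ge\Lambda$. This proves the lower bound.

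For the upper bound, suppose first that $\lambda\le\frac12$. Then $-\log(1-\lambda)\le2\lambda\log2$, so $3\log(1/\delta)/\lambda\le5\Lambda$. Since $3c_{1/2}=108\log18<313$ and $\rho\ge1$,
\[
d^*(\delta)\le\lceil N_{1/2}(A,p,\delta)\rceil\le314\rho+3h_{1/2}+5\Lambda.
\]

Now let $\nu=1-\lambda\in(0,\frac12)$. Until the rank is $k$, each draw raises it with conditional probability at least $\lambda$. So $\tau$ is stochastically dominated by a sum of $k$ independent geometric variables with success probability $\lambda$, and
\[
\E\,\nu^{-(\tau-k)/2}\le\Big(\frac{1-\nu}{1-\sqrt\nu}\Big)^k\le2^k\le\nu^{-k}.
\]
Thus $\Prob(\tau>d)\le\nu^{(d-3k)/2}$, which gives $d^*(\delta)\le\lceil3k+2\Lambda\rceil\le4\rho+2\Lambda$. Lastly, if $\lambda=1$, then $\tau=k\le\rho$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{COR:Sharp}]
Eventually $\eps\le\frac12$, and then $\rho=\eps^2h_{1/2}\le\eps^2h_\eps$. Substituting this into Theorem \ref{THM:Main}(ii) gives the estimate for $T$, and in particular $\rho/T\to0$. By Chebyshev's inequality, it remains to show that $\Var\tau\le\rho T$.

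Following \cite{Aldous}, let $\phi(S)$ be the expected number of further draws needed to reach rank $k$ from the set $S$. Use the same draws to complete $S$ and $S\cup\{j\}$. When the latter reaches rank $k$, the former has rank at least $k-1$, and so needs at most $1/\lambda$ more draws on average. Thus
\[
0\le\phi(S)-\phi(S\cup\{j\})\le1/\lambda.
\]
If $j_1,j_2,\dots$ are the draws, then $\min\{i,\tau\}+\phi(\{j_1,\dots,j_i\})$ is the Doob martingale of $\tau$. In each of the first $\tau$ steps, the drop in $\phi$ lies in $[0,1/\lambda]$ and has conditional mean one, so its conditional variance is at most $1/\lambda$. The martingale is constant afterwards. Summing gives $\Var\tau\le T/\lambda\le\rho T$.
\end{proof}

\section{Proof of Theorem \ref{THM:Stable}}\label{SEC:ProofStable}

Append a zero column to form $A'=[A\ \,0]$, and let $p'=(\alpha p,1-\alpha)$. The matrices $A'$ and $A$ have the same cuts and deficiencies, and $p'(D)=\alpha p(D)$ for every cut. Let $j_1',\dots,j_d'$ be independent draws from $p'$, independent of $j_1,\dots,j_d$. For $0\le i\le d$, let $P_i$ be the probability that the columns indexed by
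\[
j_1,\dots,j_i,\ j'_{i+1},\dots,j'_d
\]
have rank $k$.

We claim that $P_i\ge P_{i-1}$. Condition on the indices $j_1,\dots,j_{i-1},j'_{i+1},\dots,j'_d$ common to the two lists, and let $S$ be the set they form. If $A'(:,S)$ has rank $k$, both lists succeed. If it has rank at most $k-2$, both fail. Otherwise $D=M(S)$ is a cut of deficiency one which contains none of $j_1,\dots,j_{i-1}$, and a list succeeds exactly when its $i$th entry lies in $D$. For $j_i'$ this has conditional probability $\alpha p(D)$. For $j_i$, independence from the primed indices shows that the conditional probability is $\Prob(j_i\in D\mid j_1,\dots,j_{i-1})\ge\alpha p(D)$. This proves the claim.

Therefore
\[
\Prob(\rank(C)=k)=P_d\ge P_0=\Prob(\tau(A',p')\le d)=\Prob(\tau(A,p)\le B).
\]
Passing from $(A,p)$ to $(A',p')$ leaves the packings unchanged and multiplies each of $\rho$, $h_\eps$ and $1/\lambda$ by $1/\alpha$. Hence $N_\eps(A',p',\delta)=\alpha^{-1}N_\eps(A,p,\delta)$, and Theorem \ref{THM:Main}(i) gives the last assertion. \qed

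\end{document}
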